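\documentclass[10pt]{article}

\usepackage[a4paper,left=35mm,right=35mm,top=34mm,bottom=34mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{mathtools,amsthm,amssymb,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short proof of the spectral radius condition for asynchronous alternating iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gbikpi-Benissan, Zou and Magoul\`es proved that the asynchronous alternating iteration defined by two block diagonal splitting matrices converges if $\rho(|Q|)<1$, where $Q$ is the two-by-two block matrix with the two relaxation operators as off-diagonal blocks and zeros elsewhere. Delays may be unbounded, provided that every block is updated infinitely often and that old data are eventually discarded. We give a short, self-contained proof of this theorem. The error is divided by its own running maximum, and one passage to the upper limit yields a nonnegative vector $z\le|Q|z$, which must vanish. No weighted norm, preliminary bound on the iterates or general theorem on asynchronous iterations is needed. Their corollary for $\mathsf H$-matrices is also proved directly.
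\end{abstract}

\section{Introduction}

Consider a linear system
\begin{equation}\label{eq:ls}
Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n,
\end{equation}
and two nonsingular matrices $M$ and $F$. An alternating method corrects the current approximation with each of them in turn,
\begin{equation}\label{eq:alter}
\left\{\begin{array}{lcl}
y^{k} & = & x^{k}+M^{-1}(b-Ax^{k}),\\
x^{k+1} & = & y^{k}+F^{-1}(b-Ay^{k}).
\end{array}\right.
\end{equation}
The alternating direction method~\cite{PR1955} and the Hermitian and skew-Hermitian splitting (HSS) method~\cite{BGN2003} have this form; see~\cite{BS1997} for a general analysis. The two half-steps multiply the error by
\[
B:=I-M^{-1}A \qquad\text{and}\qquad C:=I-F^{-1}A,
\]
respectively.

In an asynchronous execution, each process updates its own block of unknowns from whatever data it has received. The convergence theory starts with Chazan and Miranker~\cite{CM1969} and was extended by, among others, Baudet~\cite{Baudet1978} and Bertsekas~\cite{Bertsekas1983}; see~\cite{BT1989,FS2000}. The usual proofs enclose the iterates in a box, typically a ball of a weighted maximum norm, and then show by induction that they enter smaller and smaller boxes. Feyzmahdavian and Johansson~\cite[Lemma~3.2]{FJ2023} give a scalar sequence lemma for unbounded delays, which can be used once a contracting norm is available.

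Gbikpi-Benissan, Zou and Magoul\`es~\cite{GZM} introduced an asynchronous version of~\eqref{eq:alter} for block diagonal $M$ and $F$. Their main theorem states that, under the standard assumptions on updates and delays recalled in~\eqref{eq:ass} below, it converges whenever
\begin{equation}\label{eq:Q}
\rho(|Q|)<1,\qquad Q:=\begin{bmatrix}0&B\\ C&0\end{bmatrix}.
\end{equation}
Their proof, the only published one known to us, eliminates $y^k$ to obtain a fixed-point map of several vector arguments. It then draws a positive weight vector from the theory of nonnegative matrices, estimates weighted row sums of products of blocks, and appeals to Baudet's theorem for the convergence itself.

In this paper we prove the same theorem directly from the two half-steps. The argument combines two elementary devices, both borrowed from control theory. The first is to take upper limits in a system of inequalities so as to reach $z\le\mathcal Pz$ with $\mathcal P\ge0$. This is customary in small-gain theorems; see~\cite{DRW2007}, and~\cite{PMTL2009,RSW2010} for small-gain theorems with communication delays. It normally requires a separate proof that the solution is bounded. The second device removes that requirement: a sequence which is negligible with respect to its own running maximum is bounded, hence tends to zero. This idea underlies the key technical lemma of adaptive control, due to Goodwin, Ramadge and Caines~\cite{GRC1980}. Our contribution is to use the two together for asynchronous iterations, where they fit because a delayed value is always an earlier value.

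Section~\ref{sec:pre} fixes the notation and the assumptions. Section~\ref{sec:conv} recalls the scheme of~\cite{GZM} and proves its convergence, first under~\eqref{eq:Q} and then under the $\mathsf H$-matrix conditions of~\cite{GZM}. Section~\ref{sec:con} concludes.

\section{Generalities}\label{sec:pre}

\subsection{Nonnegative matrices and $\mathsf H$-matrices}

Inequalities, moduli $|\cdot|$ and upper limits of vectors and matrices are taken entry by entry. We write $\|\cdot\|$ for the ordinary maximum norm and $\rho$ for the spectral radius. The only fact used about the latter is that $\rho(\mathcal P)<1$ holds if and only if $\mathcal P^j\to0$, in which case $\sum_j\mathcal P^j$ converges.

\begin{lemma}\label{lem:zero}
Let $\mathcal P\ge0$ and $\rho(\mathcal P)<1$. If a real vector $z$ satisfies $0\le z\le\mathcal Pz$, then $z=0$.
\end{lemma}
\begin{proof}
We have $0\le z\le\mathcal P^jz$ for every $j$, and $\mathcal P^jz\to0$.
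\end{proof}

The next definition is needed only for Corollary~\ref{cor:H}.

\begin{definition}\label{def:H}
For a square matrix $\mathcal A$, let $\langle\mathcal A\rangle$ have diagonal entries $|\mathcal A_{i,i}|$ and off-diagonal entries $-|\mathcal A_{i,j}|$. We call $\mathcal A$ an $\mathsf H$-matrix if $\langle\mathcal A\rangle=\beta I-R$ for some $R\ge0$ and some $\beta>\rho(R)$.
\end{definition}

\subsection{Asynchronous iterations}

The unknowns are partitioned into $m$ blocks. Blocks of a vector $x$ and of a matrix $\mathcal A$ are written $x^{(s)}$ and $\mathcal A^{(s,q)}$, with $s,q\in\{1,\ldots,m\}$. An execution is described by the sets $\Omega_k\subset\{1,\ldots,m\}$ of blocks updated at step $k=0,1,\ldots$, and by the integers $\delta_s(q,k)$ telling which version of block $q$ is read by process $s$ at that step. As in~\cite{GZM}, we assume throughout that, for all $s$ and $q$,
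\begin{equation}\label{eq:ass}
s\in\Omega_k\ \text{for infinitely many }k,\qquad
0\le\delta_s(q,k)\le k,\qquad
\lim_{k\to\infty}\delta_s(q,k)=\infty.
\end{equation}
No bound is imposed on the delays $k-\delta_s(q,k)$ or on the time between two updates of a block.

\section{Asynchronous alternating iterations}\label{sec:conv}

\subsection{Computational scheme}

Let $M$ and $F$ be block diagonal, with nonsingular diagonal blocks $M^{(s)}$ and $F^{(s)}$. Starting from $x^0\in\mathbb C^n$, the scheme of~\cite{GZM} is
\begin{equation}\label{eq:async}
\begin{aligned}
y^{(s),k}&=x^{(s),\delta_s(s,k)}+{M^{(s)}}^{-1}\Big(b^{(s)}-\sum_{q=1}^mA^{(s,q)}x^{(q),\delta_s(q,k)}\Big) &&\forall s,\\
x^{(s),k+1}&=y^{(s),\delta_s(s,k)}+{F^{(s)}}^{-1}\Big(b^{(s)}-\sum_{q=1}^mA^{(s,q)}y^{(q),\delta_s(q,k)}\Big) &&\forall s\in\Omega_k,\\
x^{(s),k+1}&=x^{(s),k} &&\forall s\notin\Omega_k.
\end{aligned}
\end{equation}
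If $x^*$ solves~\eqref{eq:ls}, substituting $b=Ax^*$ shows that the errors $d^k:=y^k-x^*$ and $e^k:=x^k-x^*$ satisfy
\begin{align}
d^{(s),k}&=\sum_{q=1}^mB^{(s,q)}e^{(q),\delta_s(q,k)} &&\forall s,\label{eq:d}\\
e^{(s),k+1}&=\sum_{q=1}^mC^{(s,q)}d^{(q),\delta_s(q,k)} &&\forall s\in\Omega_k,\label{eq:e}
\end{align}
while $e^{(s),k+1}=e^{(s),k}$ for $s\notin\Omega_k$.

\subsection{Convergence conditions}

The following is the main theorem of~\cite{GZM} (Theorem~7 in the arXiv version).

\begin{theorem}\label{theo:main}
If $\rho(|Q|)<1$, then~\eqref{eq:ls} has a unique solution $x^*$, and the iterates $x^k$ and $y^k$ of~\eqref{eq:async} converge to $x^*$ for every $x^0$ and all $\Omega_k$ and $\delta_s$ satisfying~\eqref{eq:ass}.
\end{theorem}
\begin{proof}
If $Av=0$, then $Bv=Cv=v$, so Lemma~\ref{lem:zero} applied to $|Q|$ and $\left[\begin{smallmatrix}|v|\\|v|\end{smallmatrix}\right]$ gives $v=0$. Hence $x^*$ exists and is unique. Set
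\[
\mu_k:=\max\big\{1,\|e^0\|,\ldots,\|e^k\|\big\},\qquad
\bar d:=\limsup_{k\to\infty}\frac{|d^k|}{\mu_k},\qquad
\bar e:=\limsup_{k\to\infty}\frac{|e^k|}{\mu_k}.
\]
The entries of $\bar e$ are at most $1$. Since $\mu_k$ is nondecreasing and $\delta_s(q,k)\le k$, equations~\eqref{eq:d} and~\eqref{eq:e} give
\[
\frac{|d^{(s),k}|}{\mu_k}\le\sum_{q=1}^m|B^{(s,q)}|\,\frac{|e^{(q),\delta_s(q,k)}|}{\mu_{\delta_s(q,k)}},
\qquad
\frac{|e^{(s),k+1}|}{\mu_{k+1}}\le\sum_{q=1}^m|C^{(s,q)}|\,\frac{|d^{(q),\delta_s(q,k)}|}{\mu_{\delta_s(q,k)}},
\]
the second for $s\in\Omega_k$. When $s\notin\Omega_k$, the ratio $|e^{(s),k}|/\mu_k$ does not increase from $k$ to $k+1$, so its upper limit can be computed along the infinitely many updates of block $s$. As $\delta_s(q,k)\to\infty$, taking upper limits yields $\bar d\le|B|\bar e$ and $\bar e\le|C|\bar d$. Thus $\bar d$ is finite too, and
\[
0\le\begin{bmatrix}\bar d\\ \bar e\end{bmatrix}\le|Q|\begin{bmatrix}\bar d\\ \bar e\end{bmatrix}.
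\]
By Lemma~\ref{lem:zero}, $\bar d=\bar e=0$. In particular $\|e^k\|<\mu_k$ for all large $k$, which forces $\mu_k=\mu_{k-1}$. So $\mu_k$ is eventually constant, and $\bar d=\bar e=0$ means that $d^k\to0$ and $e^k\to0$.
\end{proof}

We next recover Corollary~2 of~\cite{GZM}. The estimate in its proof is the classical diagonal dominance argument for $\mathsf H$-splittings (compare~\cite{FS1992}), written out for completeness.

\begin{corollary}\label{cor:H}
The conclusions of Theorem~\ref{theo:main} hold if $A$ is an $\mathsf H$-matrix and
\[
\langle M\rangle-|M-A|=\langle F\rangle-|F-A|=\langle A\rangle .
\]
\end{corollary}
\begin{proof}
Write $\langle A\rangle=\beta I-R$ as in Definition~\ref{def:H}, and let $\mathbf 1$ be the vector of ones. The vector $u:=\sum_{j\ge0}\beta^{-j-1}R^j\mathbf 1$ is positive and satisfies $\langle A\rangle u=\mathbf 1$. With $N:=M-A$, we therefore have $0\le|N|u<\langle M\rangle u$.

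Fix a row index $p$, and choose $w\in\mathbb C^n$ with $|w|=u$ and $(Bw)_p=(|B|u)_p$. Put $v:=Bw$, so that $Mv=Nw$, and let $i$ be an index at which $\theta:=\max_j|v_j|/u_j$ is attained. Then
\[
\theta\,(\langle M\rangle u)_i\le|M_{i,i}||v_i|-\sum_{j\ne i}|M_{i,j}||v_j|\le|(Mv)_i|\le(|N|u)_i<(\langle M\rangle u)_i .
\]
Hence $\theta<1$ and $(|B|u)_p=v_p<u_p$. This proves $|B|u<u$, and the same argument with $F$ gives $|C|u<u$. The positive vector $U:=\left[\begin{smallmatrix}u\\u\end{smallmatrix}\right]$ thus satisfies $|Q|U\le\gamma U$ for some $0\le\gamma<1$. It follows that $|Q|^j\to0$, so $\rho(|Q|)<1$ and Theorem~\ref{theo:main} applies.
\end{proof}

\begin{remark}
The reduction to a general theorem in~\cite{GZM} can itself be shortened. The matrix to which Baudet's theorem is applied there is bounded by $|C||B|$, a diagonal block of $|Q|^2$. One may also interleave the half-steps and regard~\eqref{eq:async} as a Chazan--Miranker iteration of size $2n$ with matrix $Q$. In both cases the convergence argument, with its weight vector and its induction over boxes, is left inside the quoted theorem. The proof of Theorem~\ref{theo:main} replaces that argument as well. Indeed, applied to a single half-step it gives $\bar e\le|B|\bar e$, and so proves the sufficiency of the condition $\rho(|B|)<1$ of~\cite{CM1969}.
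\end{remark}

\begin{remark}
The proof never compares the delays of the two half-steps, so these may be given by different functions satisfying~\eqref{eq:ass}. It is also unchanged if perturbations tending to zero are added to the first two lines of~\eqref{eq:async}, because they still tend to zero after division by $\mu_k\ge1$.
\end{remark}

\section{Conclusion}\label{sec:con}

Under the standard assumptions~\eqref{eq:ass}, the convergence of the asynchronous alternating scheme~\eqref{eq:async} for $\rho(|Q|)<1$ follows from the triangle inequality and from $|Q|^j\to0$. Measuring the error against its running maximum makes the upper limits finite from the outset, so that boundedness and convergence come out of a single inequality.

\end{document}
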